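# Polynomial-Time Prediction from Approximate Monotone Complexity: A Threshold at log n Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter showed that the monotone complexity $Km$ can predict badly, although it is very close to Solomonoff's $KM=-\log M$. We ask how close a complexity measure must be if the predictor may query it as an oracle and runs in polynomial time. Let $f$ lie between $KM$ and $Km+\gamma\log n$ on strings of length $n$, up to constants. If $\gamma<1$, then Solomonoff's posterior, and even the halting problem, can be computed from $f$ in polynomial time. The algorithm contains a finite table chosen for $f$. If $\gamma>1$, there is such an $f$ from which no polynomial-time predictor learns all computable sequences. The case $\gamma=1$ of this dichotomy remains open. For every $\gamma$, cumulative squared error $O(\log n)$ is attainable in all computable environments. These results hold on every universal machine. For $Km$ itself, four values decide any instance of the halting problem, and $O(\log t)$ shortest-program predictions on auxiliary strings at step $t$ give a predictor with Solomonoff's error bound.

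## 1 Introduction

**Prediction from a complexity measure.** Solomonoff's prior $M$ predicts every computable random process $\mu$ with total squared error $O(K(\mu))$ [Sol78]. It is a sum over all programs that reproduce the data. Occam's razor keeps only the shortest one, whose length is the monotone complexity $Km$. This and the other usual variants of Kolmogorov complexity are within $O(\log n)$ of $KM=-\log M$, which suggests that they should all be about equally good for prediction.

Hutter [Hut03, Hut06] examined this belief. He compared $Km(x0)$ with $Km(x1)$ to predict the bit after $x$, and found that the method can fail under noise. He concluded that closeness of priors does not guarantee good predictions. He also asked for an analysis of the many other complexity measures, preferably by arguments that cover several at once.

Such a failure has two possible causes. The complexity measure may have lost the information needed for prediction, or the information may be present in values other than the two that were inspected. To distinguish these, we let the predictor request the complexities of strings of its choice, and limit it to polynomial time.

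**Aim and conclusion.** Our aim is to find the degree of closeness that guarantees good prediction in this sense. Suppose $f$ lies between $KM$ and $Km+\gamma\log n$, up to constants. The answer changes at $\gamma=1$.

For $\gamma<1$ nothing is lost. However the errors of $f$ are arranged, some polynomial-time algorithm recovers Solomonoff's posterior from $f$ to any precision. For $\gamma>1$ the errors can be arranged so that every polynomial-time predictor errs infinitely often on one fixed computable sequence. Convergence on average survives for every $\gamma$.

The positive result comes from a polynomial-time reduction of the halting problem to $f$. The existence of such reductions has been studied for the random strings of plain and prefix complexity, and in both cases it fails on some universal machines. For monotone complexity we obtain a reduction on every universal machine, with four queries and linear time.

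**Contents.** *Section 2* fixes notation. *Section 3* recalls the predictive properties of $M$ and $Km$. *Section 4* defines oracle access and discusses earlier work on it. *Section 5* states and explains the results, and *Section 6* proves them. *Section 7* lists open problems.

## 2 Notation and Setup

**Strings.** Let $\mathcal X=\{0,1\}$ and $\bar a=1-a$. We write $|x|$ for length, $\epsilon$ for the empty string, $x_{1:n}=x_1\dots x_n$ and $x_{<t}=x_{1:t-1}$. The code $\langle y\rangle=1^{|y|+1}0y$ is prefix-free, begins with 1, and has length $2|y|+2$. Numbers are written in binary, and tuples are concatenations of such codes. The *density* of $B\subseteq\mathcal X^k$ is $2^{-k}\#B$. We use $\log$ for the binary logarithm.

**Machines and complexities.** A monotone machine $T$ has one-way input and output tapes. We write $T(p)=x*$ if $T$ prints a string beginning with $x$ without reading beyond $p$. The least such $|p|$ is $Km_T(x)$. Fix any universal machine $U$, meaning one that simulates each $T$ after reading a prefix depending on $T$. Put
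$$Km=Km_U,\qquad M(x)=\sum_{p\text{ minimal}:\ U(p)=x*}2^{-|p|},\qquad KM=-\log M .$$
The prefix complexity $K(x)$ is the length of a shortest halting program for $x$, and $K(y|s)$ is its conditional version. We use the following standard facts [LV97, DH10]:
$$KM(x)\le Km(x)\le K(x)\le KM(x)+K(|x|)+O(1),\tag{1}$$
$$K(sy)=K(s)+K(y|s)\pm O(\log(|sy|+2)),\tag{2}$$
$$\textstyle\sum_{y\in S}M(sy)\le M(s)\le1\quad\text{for prefix-free }S,\tag{3}$$
$$Km(x)\le Km_{T_n}(x)+2\log n+O(1)\quad\text{for a computable sequence of machines }T_n.\tag{4}$$
Also $Km(x)\le|x|+O(1)$ and $K(n)\le\log n+O(\log\log n)$. By the *Kraft–Chaitin theorem*, requests for codewords of lengths $k_1,k_2,\dots$ can be served online by a prefix-free code as long as $\sum_i2^{-k_i}\le1$.

**The halting problem.** Let $H=\{1^i0x:\text{algorithm } i\text{ halts on }x\}$, and let $H_s$ be the part enumerated by stage $s$. Every enumerable set reduces to $H$ by prefixing a fixed string. A *completion* of a partial function $\psi:\mathcal X^*\to\mathcal X$ is a total function into $\mathcal X$ that agrees with $\psi$ on its domain.

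**Environments and losses.** An environment is a probability measure $\mu$ on infinite sequences, and $\mathbf E$ is expectation under $\mu$. A predictor is a measure $\rho$, specified by its posteriors $\rho(a|x_{<t})$. Its cumulative squared error is
$$S_n(\rho)=\sum_{t=1}^n\mathbf E\sum_{a\in\mathcal X}\big(\rho(a|x_{<t})-\mu(a|x_{<t})\big)^2 .$$
Given a loss function with values in $[0,1]$, the scheme $\Lambda_\rho$ chooses an action of least $\rho$-expected loss. Its $\mu$-expected loss given $x_{<t}$ is $l_t^{\Lambda_\rho}$. It is *self-optimizing* if $l_t^{\Lambda_\rho}-l_t^{\Lambda_\mu}\to0$ with probability 1.

## 3 Known Predictive Properties of M and Km

**Theorem 1 (Error bounds [Sol78], see also [Hut03]).** *For all measures $\mu$ and $\rho$,*
$$S_n(\rho)\le\mathbf E\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})}\qquad\text{and}\qquad\sum_{t=1}^n\mathbf E\big(l_t^{\Lambda_\rho}-l_t^{\Lambda_\mu}\big)^2\le2S_n(\rho).$$
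*If $\mu$ is computable, then $M\ge2^{-K(\mu)-O(1)}\mu$.*

Hence every measure $\rho\ge M/2$ satisfies *Solomonoff's bound*
$$S_\infty(\rho)\le\ln2\cdot K(\mu)+O(1)\quad\text{for all computable }\mu.\tag{5}$$
Such a predictor converges with probability 1 and is self-optimizing.

The *MDL prediction* after $x$ is the bit $a$ that minimizes $Km(xa)$. It is eventually correct on every computable sequence. In probabilistic environments, however, the posterior of $m=2^{-Km}$ need not converge, and $\Lambda_m$ need not be self-optimizing [Hut03, Hut06]. Two-part MDL does converge, with general error bounds exponential in $K(\mu)$ [PH05].

## 4 Complexity Measures as Oracles

**Definition 2 (Slack and efficient predictors).** A function $f:\mathcal X^*\to\mathbb N_0$ has *slack* $\gamma\ge0$ if there is a constant $c$ such that
$$KM(x)-c\ \le\ f(x)\ \le\ Km(x)+\gamma\log(|x|+1)+c\qquad\text{for all }x.$$
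An *$f$-algorithm* is a deterministic algorithm that may write down a string and receive its $f$-value. Writing the string counts as running time. A measure $\rho$ is an *efficient $f$-predictor* if an $f$-algorithm computes the rational number $\rho(1|x_{<t})$ from $x_{<t}$ in time polynomial in $t$.

The class of functions of slack $\gamma$ does not depend on $U$. Its members need not be monotone or semicomputable. The functions $Km$ and $\lfloor KM\rfloor$ have slack 0. By (1), $K$ has slack $\gamma$ for every $\gamma>1$. Any integer-valued complexity within $O(\log|x|)$ of $K$ has finite slack after adding a known multiple of $\lceil\log(|x|+1)\rceil$. A time bound is needed to make the question meaningful, because all the usual complexities compute $H$ in unbounded time.

**Earlier work.** The random strings decide $H$ by polynomial-size oracle circuits [ABK+06], and decide all of $\mathrm{EXP}^{\mathrm{NP}}$ in polynomial time [Hir20]. Polynomial-time reductions of $H$ meet obstacles:

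- For some universal prefix machine, $H$ is not even truth-table reducible to $K$ [MP02]. The sets that reduce in polynomial time to the $K$-random strings of every universal machine lie in EXPSPACE [AFG13, CDE+14].
- For plain complexity, Milovanov answered questions of Allender by constructing one universal machine whose random strings decide $H$ in polynomial time, and another whose random strings do not [Mil24, Mil26].

The closest result to ours is due to Day [Day09]. He proved that the overgraphs of $Km$ and $KM$ are truth-table complete for every optimal monotone machine. That theorem concerns exact oracles and does not assert a polynomial time bound.

## 5 Predictive Properties of Approximate Complexities

We state the main conclusion first and the detailed results after it.

**Corollary 3 (The threshold).** *Let $\gamma\ge0$ and $\gamma\ne1$. Each of the following statements holds for all $f$ of slack $\gamma$ if and only if $\gamma<1$.*

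*a) Some efficient $f$-predictor converges on every computable sequence.*

*b) Some efficient $f$-predictor satisfies Solomonoff's bound (5).*

*c) Some $f$-algorithm decides $H$ in polynomial time.*

*In particular, all three hold for $f=Km$ on every universal machine.*

For a string $\sigma$, called a *prompt*, put
$$\mathrm{ans}_\sigma(y)=\begin{cases}1&\text{if }f(\sigma\langle y\rangle1)<f(\sigma\langle y\rangle0),\\0&\text{otherwise.}\end{cases}$$
For $f=Km$ this is the MDL prediction after $\sigma\langle y\rangle$.

**Theorem 4 (Detailed properties).**

**(i)** *Let $f$ have slack 0. For every partial computable $\psi:\mathcal X^*\to\mathcal X$ there is a prompt $\sigma$ such that $\mathrm{ans}_\sigma$ is a completion of $\psi$.*

**(ii)** *Let $f$ have slack 0. There is an efficient $f$-predictor $\rho\ge M/2$ that uses $f$ only through $\mathrm{ans}_\sigma$, for one fixed $\sigma$. It needs $\lceil2\log t\rceil+2$ new answers at step $t$.*

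**(iii)** *Let $f$ have slack 0 and be upper semicomputable, as $Km$ and $\lfloor KM\rfloor$ are. Then an $f$-algorithm decides $H$ in linear time with four queries.*

**(iv)** *Let $f$ have slack $\gamma<1$. Then an $f$-algorithm decides $H$ in polynomial time. Another computes $M(a|x)=M(xa)/M(x)$ within $2^{-k}$ in time polynomial in $|x|+k$. There is an efficient $f$-predictor $\rho\ge M/2$.*

**¬(iv)** *There are a computable sequence $\omega$ and an integer-valued function $f$ with*
$$K(x)\le f(x)\le K(x)+3\lceil\log\log(|x|+4)\rceil$$
*such that every efficient $f$-predictor has $\rho(\omega_t|\omega_{<t})\le\frac12$ for infinitely many $t$. This $f$ has slack $\gamma$ for every $\gamma>1$.*

**(v)** *Let $f$ have any finite slack. There is an efficient $f$-predictor with $S_n(\rho)\le c_f\log n+c_{f,\mu}$ for all computable $\mu$ and all $n$.*

**Explanation and discussion.** (i) After one fixed prompt, Occam's razor evaluates a given program correctly on all inputs on which it halts. The proof starts from the observation behind the off-sequence bound of [Hut03]: first wrong answers form a prefix-free set, so their total $M$-weight is at most 1. We build a machine that outbids $U$ on the right answers. When it runs out of code space, it restarts further down the tree. It keeps its own measure, while the weight that $U$ placed on wrong answers is lost. Day [Day09] also exploits such reuse of measure. For $M$, related work treats selected bits along a sequence [LHG11, BK26] and prompts for a target distribution over a finite horizon [Hou26].

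(ii) A logarithmic number of MDL predictions repairs the failure found in [Hut03]. Solomonoff's bound increases only by $\ln2$. There is no conflict with Hutter's counterexamples, because these predictions are made on auxiliary strings. The proof is a polynomial-time form of the usual construction of a path through an effectively closed class from a completion.

(iii) This strengthens Day's theorem for $Km$ to linear time and a constant number of values. The step from (i) is a time-bounded form of the argument for Arslanov's completeness criterion (see [DH10]).

(iv) This is the main result. The constant 1 arises as follows. Separating right from wrong answers by $D$ bits takes at most about $2^D$ restarts. For questions of length $n$, the prompt then has length about $2^Dn$. At that length the error of $f$ is about $\gamma(D+\log n)$, so the separation survives if $\gamma<1$ and $D$ is a large multiple of $\log n$.

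The prompts now depend on $n$, and the difficulty is to find them. We construct them from $f$ and halting queries of length $O(\log^2n)$, and answer these queries recursively. The construction uses list decoding along lines, in the style of [STV01], and the generation of random strings from a complexity oracle [ABK+06, BFNV05].

¬(iv) The proof adapts Muchnik's game method [MP02, AFG13]. Its role is to show that the constant in (iv) cannot be raised.

(v) This covers plain and prefix complexity on every universal machine, together with every other complexity within $O(\log n)$ of them. By Theorem 1, the expected excess loss over $n$ steps is $O(\sqrt{n\log n})$.

The algorithms contain finite data chosen for $f$: a prompt in (i)–(iii), and an initial part of $H$ in (iv). We prove that these data exist, and give no method for finding them. They affect the running time but not the error bound (5).

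## 6 Proof of Theorem 4

For $y$ in the domain of $\psi$, denote the right and wrong answer strings by
$$y^+=\langle y\rangle\psi(y),\qquad y^-=\langle y\rangle\overline{\psi(y)}.$$

**Lemma 5 (Prompts).** *Let $\psi:\mathcal X^*\to\mathcal X$ be partial computable and let $D\ge1$ be an integer. There are a monotone machine $T$, a number $G<2^{D+5}$, and finite sets $\mathcal G_0,\dots,\mathcal G_G$ of pairs of strings $(p,\sigma)$ with the following properties. The machine $T$ and the algorithms in a) and c) can be computed from $D$ and an index of $\psi$.*

*a) The map $i\mapsto\mathcal G_i$ is partial computable with domain $\{0,\dots,G\}$.*

*b) Every infinite sequence begins with $p$ for exactly one $(p,\sigma)\in\mathcal G_G$.*

*c) Some pairs in $\mathcal G_G$ are called bad. They can be enumerated given $G$, and their weights $2^{-|p|}$ sum to at most $\frac18$. Every other pair satisfies*
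$$Km_T(\sigma y^+)+D-1\le KM(\sigma y^-)\qquad\text{for all }y\in\operatorname{dom}\psi.\tag{6}$$

*d) If all $y\in\operatorname{dom}\psi$ have length at most $b$, then all the strings $p$, $\sigma$ and $\sigma y^\pm$ have length at most $2^{D+5}(4b+6)$.*

**Proof.** *The phases.* Let $\mathcal G_0=\{(\epsilon,\epsilon)\}$. In phase $i$, the pairs $(p,\sigma)\in\mathcal G_i$ enumerate *requests* $(y,k)$ in parallel and without repetition. When $\psi(y)$ halts, each pair issues the *default request* with $k=|\langle y\rangle|+1$. Afterwards it issues every $(y,k)$ with
$$0\le k\le|\langle y\rangle|\qquad\text{and}\qquad M(\sigma y^-)>2^{-|p|-D-k}.\tag{7}$$
This is an enumerable condition. The weight of a request is $2^{-k}$.

Each pair serves its requests by the Kraft–Chaitin theorem. The request $(y,k)$ receives a codeword $q$ of length $k$ with label $u(q)=y^+$. If a request raises the pair's total above 1, the pair becomes *bad* and serves neither this nor any later request. A request with $k=0$ is never served, since a default request precedes it.

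The phase ends if the bad pairs reach $\sum2^{-|p|}>\frac18$. Each pair then has finitely many codewords. Let $h$ be their greatest length, or 1 if there are none. Complete the code by adding every string $q\in\mathcal X^h$ that extends no codeword, with label $u(q)=0$. Put
$$\mathcal G_{i+1}=\{(pq,\ \sigma\,u(q)\,q):\ (p,\sigma)\in\mathcal G_i,\ q\text{ a codeword of }(p,\sigma)\}.$$
By induction, the first components of each $\mathcal G_i$ form a complete prefix code.

*The machine.* Suppose $T$ has read $p$ and printed $\sigma$, where $(p,\sigma)\in\mathcal G_i$. It simulates phase $i$. Let $r$ be the further input read so far, initially empty. The machine waits until the pair has a codeword beginning with $r$. If this codeword is longer than $r$, it reads one more bit and repeats. Otherwise it prints $u(r)r$, waits for the phase to end, and continues from the new pair. Since the codewords are prefix-free, $T(pq)=\sigma u(q)*$ for every codeword $q$. This holds also in a phase that never ends.

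*Few phases end.* The default requests of a pair have total weight at most $\frac12$. So the other requests of a bad pair have total weight above $\frac12$. For fixed $y$, their weights are distinct powers of two below $2^{|p|+D}M(\sigma y^-)$, by (7). They sum to less than twice this number. Hence a bad pair satisfies
$$\sum_{y\in\operatorname{dom}\psi}M(\sigma y^-)>2^{-|p|-D-2}.$$
In a phase that ends, the strings $\sigma y^-$ therefore have total $M$-weight above $2^{-D-5}$.

For one pair, the strings $y^-$ and $u(q)q$ are pairwise incomparable. Indeed, the set consisting of $0$ and all $\langle y\rangle a$ is prefix-free, no label is a wrong answer string, and the codewords are prefix-free. By induction, the strings $\sigma y^-$ of phases $0,\dots,i$ and the prompts of $\mathcal G_{i+1}$ are all pairwise incomparable. By (3), fewer than $2^{D+5}$ phases end. Let $G$ be the number of the phase that does not end. This gives a) and b).

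*The last phase.* Its bad pairs have weight at most $\frac18$. Every other pair serves all its requests. Fix such a pair and $y\in\operatorname{dom}\psi$, and let $k$ be least such that $(y,k)$ is requested. Then $1\le k\le|\langle y\rangle|+1$, and $(y,k-1)$ is not requested. Thus
$$KM(\sigma y^-)\ge|p|+D+k-1\ge Km_T(\sigma y^+)+D-1,$$
which proves c). In case d), all codewords and labels have length at most $2b+3$, so each phase adds at most $4b+6$ bits. ∎

**(i)** Apply Lemma 5 and choose a pair in $\mathcal G_G$ that is not bad. For fixed $\psi$, the machine $T$ is computable from $D$. By (4) and (6),
$$f(\sigma y^+)\le f(\sigma y^-)-D+2\log D+O(1),$$
where the constant is independent of $D$, $\sigma$ and $y$. For large $D$ the right answer always has strictly smaller $f$-value.

**(ii)** For rationals $r_0,r_1$, let $\psi(x,r_0,r_1)$ search for a bit $a$ with $M(xa)>r_a$ and return the first one found. Let $\hat\psi=\mathrm{ans}_\sigma$ be the completion from (i). If $r_0+r_1\ge M(x)$, then at most one bit qualifies, and therefore
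$$\hat\psi(x,r_0,r_1)=a\quad\text{implies}\quad M(x\bar a)\le r_{\bar a}.\tag{8}$$

We maintain a number $r(x)\ge M(x)$, starting with $r(\epsilon)=1$. At step $t$, let $x=x_{<t}$ and $r=r(x)$. Starting from $\theta^-=0$ and $\theta^+=1$, preserve the inequalities
$$M(x0)\le(1-\theta^-)r,\qquad M(x1)\le\theta^+r.$$
To halve the interval, evaluate $\hat\psi(x,(1-\theta)r,\theta r)$ at its midpoint $\theta$. By (8), answer 1 allows us to set $\theta^-=\theta$, and answer 0 allows us to set $\theta^+=\theta$. After $\lceil2\log t\rceil+2$ halvings, the width is $\delta_t\le1/(4t^2)$. Put
$$r(x0)=(1-\theta^-)r,\qquad r(x1)=\theta^+r,\qquad\rho(a|x)=\frac{r(xa)}{(1+\delta_t)r}.$$
The two posteriors are positive and sum to 1, and
$$\rho(x_{1:n})=\frac{r(x_{1:n})}{\prod_{t\le n}(1+\delta_t)}\ge e^{-\pi^2/24}M(x_{1:n})\ge\tfrac12M(x_{1:n}).$$
All numbers have $O(t\log(t+1))$ bits, so the predictor is efficient.

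**(iii)** Let $f_s$ be computable integer approximations that decrease to $f$. Define $\mathrm{ans}^s$ like $\mathrm{ans}$, with $f_s$ in place of $f$. Define $\psi$ on two kinds of tuples, where $\tau$ is an arbitrary string.

- On $y=(0,\tau,e)$, find the least $s$ with $e\in H_s$, and return $1-\mathrm{ans}^s_\tau(y)$.
- On $(1,\tau,e,k_0,k_1)$, put $y=(0,\tau,e)$. Find the least $s$ with $f_s(\tau\langle y\rangle a)=k_a$ for both $a$. Return 1 if $e\in H_s$, and 0 otherwise.

Let $\sigma$ be a prompt for $\psi$. Given $e$, put $y=(0,\sigma,e)$ and query $k_a=f(\sigma\langle y\rangle a)$ for both $a$. Let $s^*$ be the first stage at which both approximations have these values. They keep them from then on.

If $e$ entered $H$ after stage $s^*$, we would have $\psi(y)=1-\mathrm{ans}_\sigma(y)$, contradicting (i). So $e\in H$ if and only if $e\in H_{s^*}$. The value $\psi(1,\sigma,e,k_0,k_1)$ is defined and tells us which case holds. Two further queries evaluate it. All four queries can be written in time $O(|e|+1)$.

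For (iv) and (v) we need two more lemmas. In both, $f$ has finite slack. By (1), $f$, $KM$ and $K$ then agree within $O(\log n)$ on strings of length polynomial in $n$. The lemmas are asserted for all sufficiently large $n$.

**Lemma 6 (Simple and random strings).** *For every integer $c\ge1$ there is an integer $c'$ with the following property. Given $n$, $s$ and $k$ with $|s|,k\le n^c$, an $f$-algorithm computes in time polynomial in $n$:*

*a) a list that contains all $y\in\mathcal X^k$ with $K(y|s)\le c\log n$, and only $y\in\mathcal X^k$ with $K(y|s)\le c'\log n$;*

*b) a string $r\in\mathcal X^k$ with $K(r|s)\ge k-c'\log n$.*

**Proof.** a) If $K(y|s)\le c\log n$, then every prefix $y'$ of $y$ satisfies
$$f(sy')\le f(s)+c_1\lceil\log n\rceil\tag{9}$$
for a suitable integer $c_1$. In turn, (9) implies $M(sy')>n^{-c_2}M(s)$ for an integer $c_2$. By (3), at most $n^{c_2}$ strings of any one length satisfy (9). A breadth-first search that discards violations of (9) thus reaches depth $k$ in polynomial time.

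Every survivor belongs to the set of $y\in\mathcal X^k$ with $M(sy)>n^{-c_2}2^{-\lceil KM(s)\rceil}$. This set has at most $2n^{c_2}$ members. It can be enumerated from $s$, $n$, $k$ and $\lceil KM(s)\rceil$. So survivors have $K(y|s)=O(\log n)$.

b) This is essentially known [ABK+06, BFNV05]. We may assume $k=n^c$, since we can take a prefix afterwards. By (3), every string has an extension by $b$ bits that raises $KM$ by at least $b$. Take $b=c_3\lceil\log n\rceil$ with $c_3$ large. Then, at lengths up to $k^2$, some extension by $b$ bits raises $f$ by at least 1, and we can find it by trying all blocks. Starting from $s$, do this $5k$ times. We obtain $z$ with $f(sz)\ge f(s)+5k$, so $K(z|s)\ge4k$ by (2).

By the extractor theorem of [GUV09], there is a polynomial-time map
$$\mathrm{Ext}:\mathcal X^{|z|}\times\mathcal X^{O(\log n)}\to\mathcal X^k$$
with the following property. If the first argument is uniform on a set of at least $2^{2k}$ strings, and the second is independent and uniform, then the output is within total variation $\frac14$ of uniform.

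The set $\{r\in\mathcal X^k:K(r|s)<k-1\}$ has density below $\frac12$. So fewer than $2^{2k}$ first arguments have all their outputs in it. These arguments can be enumerated from $s$ and $n$, and so have complexity at most $2k+O(\log n)$ given $s$. Hence $z$ is not one of them. Among the outputs $\mathrm{Ext}(z,\cdot)$, choose $r$ maximizing $f(sr)$. By (2), $K(r|s)\ge k-O(\log n)$. ∎

We use b) through the following consequence.

$(*)$ *If $B\subseteq\mathcal X^k$ has density $n^{-\omega(1)}$ and can be enumerated from $s$ and $O(\log n)$ further bits, then $r\notin B$ for large $n$.*

Indeed, the members of $B$ have complexity at most $\log\#B+O(\log n)$ given $s$.

Let $h$ be the least number of the form $2\cdot3^j$ with $h\ge2n$. The polynomial $X^h+X^{h/2}+1$ is irreducible over $GF(2)$ [vL99]. It defines a field $\mathbb F$ of size $\kappa=2^h\ge4^n$, whose elements we identify with $h$-bit strings. Call $F:\mathcal X^n\to\mathbb F$ *$c$-simple* if its table is printed by a halting program $\pi$ of length at most $c\log n$. There is no limit on the running time of $\pi$.

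**Lemma 7 (Evaluating simple functions).** *Fix $c$.*

*a) Given $n$, an $f$-algorithm can set up $n^{O(1)}$ functions, and evaluate any of them, in time polynomial in $n$. Every $c$-simple $F$ is among them.*

*b) Given $x\in\mathcal X^n$ and a program $\pi$ as above, an $f$-algorithm can compute $F(x)$ in polynomial time if it may also query $H$ on strings of length $O(\log^2n)$.*

**Proof.** Let $P:\mathbb F^n\to\mathbb F$ be the multilinear polynomial that agrees with $F$ on $\mathcal X^n$. For $x,v\in\mathbb F^n$ put $P_{x,v}(\lambda)=P(x+\lambda v)$. Below, $Q$ always denotes a univariate polynomial of degree at most $n$, coded by its coefficients. Two distinct such polynomials agree in at most $n$ points.

Both $K(P(a)|a)$ and $K(P_{x,v}|x,v)$ are $O(\log n)$. Lemma 6a therefore gives lists
$$L(a)\ni P(a),\qquad L(x,v)\ni P_{x,v},$$
which do not depend on $F$. Let $L^+(a)\supseteq L(a)$ and $L^+(x,v)\supseteq L(x,v)$ consist of all field elements, respectively polynomials, of conditional complexity at most $c'\log n$. These larger sets are uniformly enumerable and have size at most $R=n^{c'}$.

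A *probe* is a pair $(a,\lambda)\in\mathbb F^n\times\mathbb F$. If $\lambda\ne0$, put $v_x=(a-x)/\lambda$, so that $P_{x,v_x}(\lambda)=P(a)$. For fixed $x$ and a uniform probe with $\lambda\ne0$, the variables $v_x$ and $\lambda$ are independent and uniform.

a) Call a probe *separating* if $\lambda\ne0$ and, for every $x\in\mathcal X^n$, the members of $L^+(x,v_x)$ have distinct values at $\lambda$. The other probes can be enumerated from $n$. Their density is at most
$$\frac1\kappa+\frac{2^nR^2n}{\kappa-1}=n^{-\omega(1)}.$$
By $(*)$ we can compute a separating probe. For $w\in L(a)$, define $F_w(x)=Q(0)$, where $Q$ is the member of $L(x,v_x)$ with $Q(\lambda)=w$. If there is none, put $F_w(x)=0$. Then $F_{P(a)}=F$.

b) It remains to identify $P(a)$ in $L(a)$. We do so by comparison with a reference point $z$, at which $H$ supplies the value of $P$.

*Approximating the lists.* Put $\eta=2^{-\lceil\log^2n\rceil}$ and $V=\{(a,w):a\in\mathbb F^n,\ w\in L^+(a)\}$. The integer
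$$j=\lfloor\#V/(\eta\kappa^n)\rfloor\le R/\eta$$
has $O(\log^2n)$ bits. Since $V$ is enumerable from $n$, binary search with the permitted $H$-queries finds $j$. Let $V_0$ consist of the first $j\eta\kappa^n$ enumerated members of $V$. It is computable from $n$ and $j$, and $\#(V\setminus V_0)<\eta\kappa^n$.

*Choosing the reference point.* Call $Q$ *heavy* for $(z,v)$ if $(z+\lambda v,Q(\lambda))\in V_0$ for at least $\eta\kappa$ values of $\lambda$. There are fewer than $J=2R/\eta$ heavy polynomials. Otherwise the graphs of $J$ of them would cover at least
$$J\eta\kappa-\tbinom J2n>R\kappa$$
points of $\{(\lambda,w):(z+\lambda v,w)\in V_0\}$, a set of size at most $R\kappa$. The inequality holds because $J^2n=2^{O(\log^2n)}<\kappa$.

Call $(z,v)$ *deceptive* if some heavy $Q\ne P_{z,v}$ has $Q(0)=P(z)$. Generate a uniform pair $(z,v)$ by choosing $z',v,\tau$ independently and uniformly, and putting $z=z'+\tau v$. The heavy polynomials for $(z,v)$ are the shifts by $\tau$ of those for $(z',v)$. So $(z,v)$ is deceptive only if some $Q\ne P_{z',v}$ that is heavy for $(z',v)$ agrees with $P_{z',v}$ at $\tau$. This has probability at most $Jn/\kappa\le\eta$.

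Hence some $z$ forms a deceptive pair with at most a fraction $\eta$ of all $v$. Take the first such $z$. Both $z$ and $P(z)$ are computable from $\pi,n,j$ by exhaustive search. We obtain each of their bits by one $H$-query of length $O(\log^2n)$.

*Choosing the probe.* Call a probe with $\lambda\ne0$ *misleading* if some $Q\in L^+(z,v_z)$ satisfies
$$Q(0)=P(z),\qquad Q(\lambda)\in L^+(a),\qquad Q(\lambda)\ne P(a).$$
Misleading probes can be enumerated from $z$, $\pi$ and $n$. Each falls under one of the following cases, whose probabilities we bound for a uniform probe with $\lambda\neq0$.

1. The point $a$ occurs in $V\setminus V_0$. This has probability at most $\eta$.
2. The pair $(z,v_z)$ is deceptive. This has probability at most $\eta$.
3. Some $Q\in L^+(z,v_z)$ is not heavy for $(z,v_z)$, yet $(z+\lambda v_z,Q(\lambda))\in V_0$. For each fixed $v_z$, this has probability at most $R\eta\kappa/(\kappa-1)\le2R\eta$.

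The total is $n^{-\omega(1)}$. By $(*)$ with $s=z$, we can compute a probe that is separating and not misleading.

Now search $L(z,v_z)$ for a $Q$ with $Q(0)=P(z)$ and $Q(\lambda)\in L(a)$. The polynomial $P_{z,v_z}$ qualifies, and every qualifying $Q$ has $Q(\lambda)=P(a)$. Return $F_{Q(\lambda)}(x)$. ∎

**(iv)** Let $f$ have slack $\gamma<1$. We first decide $H$ on inputs $e$ of large length $n$, using $f$ and $H$-queries of length $O(\log^2n)$.

*Step 1: a completion suffices.* Call a string $w$ of length at most $3n$ *dead* if all its extensions $z$ of length $3n$ have $K(z)<3n$. Dead strings are enumerable, and $\epsilon$ is not dead. For $|e|=n$ and $|w|<3n$, define $\psi_n(ew)$ by waiting for the first of two events. If $e$ appears in $H$, return 0. If some $wa$ is found to be dead, return $\bar a$.

Let $\hat\psi$ be any completion of $\psi_n$. Construct $z\in\mathcal X^{3n}$ by $z_i=\hat\psi(ez_{<i})$.

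If $e\in H$, then all these values of $\psi_n$ are defined. So $z$ is computable from $e$, and $K(z)\le n+O(\log n)$.

Suppose $e\notin H$. A string that is not dead has at most one dead child, and if it has one, $\psi_n$ selects the other. By induction $z$ is not dead, so $K(z)\ge3n$.

For large $n$ it follows that $e\in H$ if and only if $f(z)\le2n$.

*Step 2: most prompts give a completion.* Fix an integer $A\ge4/(1-\gamma)$. Apply Lemma 5 to $\psi_n$ with $D=A\lceil\log n\rceil$. The strings in that lemma have length at most
$$N=2^{D+5}(16n+6)=n^{O(1)}.$$
The machine $T$ is computable from $n$. If $(p,\sigma)\in\mathcal G_G$ is not bad and $y\in\operatorname{dom}\psi_n$, then (4) and (6) give
$$\begin{aligned}f(\sigma y^+)&\le Km_T(\sigma y^+)+2\log n+\gamma\log(N+1)+O(1)\\&\le KM(\sigma y^-)-D+2\log n+\gamma(D+\log n)+O(1)\\&\le f(\sigma y^-)-(1-\gamma)D+3\log n+O(1).\end{aligned}$$
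Since $(1-\gamma)D\ge4\log n$, we get $f(\sigma y^+)<f(\sigma y^-)$ for large $n$. Thus $\mathrm{ans}_\sigma$ is a completion of $\psi_n$.

*Step 3: finding prompts.* By Lemma 5a, binary search finds $G$ with $H$-queries of length $O(\log n)$. Each $r\in\mathcal X^N$ selects the unique pair $(p,\sigma)\in\mathcal G_G$ for which $p$ is a prefix of $r$. Call its prompt $\sigma(r)$.

Consider the function that maps $r$ and an $N$-bit number $i$ to bit $i+1$ of $\sigma(r)1000\dots$. It is total on $\mathcal X^{2N}$. From $n$ and $G$ we can write down a program of length $O(\log n)$ for its table. By Lemma 7b, we can therefore compute $\sigma(r)$ in polynomial time with $H$-queries of length $O(\log^2n)$.

At most $\frac18$ of all $r$ select a bad pair. So the strings $r_1\dots r_n\in\mathcal X^{nN}$ in which at least half of the blocks select bad pairs have density at most $2^n8^{-n/2}=2^{-n/2}$. They can be enumerated from $n$ and $G$. By $(*)$ we can compute a string outside this set. Then
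$$\hat\psi(y)=\text{majority of }\mathrm{ans}_{\sigma(r_1)}(y),\dots,\mathrm{ans}_{\sigma(r_n)}(y),$$
with ties resolved to 0, is a completion of $\psi_n$. Step 1 now decides whether $e\in H$.

*Step 4: removing the halting queries.* We have shown that there are constants $c$ and $n_0$ such that inputs of length $n>n_0$ are decided in time $n^c$, using $f$ and $H$-queries of length at most $\sqrt n$. Answer these queries recursively, and keep a table of $H$ up to length $n_0$. The worst-case time $\Theta(n)$ on inputs of length at most $n$ satisfies
$$\Theta(n)\le n^c\big(1+\Theta(\lfloor\sqrt n\rfloor)\big)$$
for large $n$. By induction, $\Theta(n)=O(n^{2c+2})$.

*Step 5: prediction.* The relation $M(x)>r$, for rational $r$, is enumerable. So binary search with $H$ determines $M(x)$ and $M(xa)$ to $|x|+k+O(1)$ binary places. Since $M(x)\ge2^{-|x|-O(1)}$, this gives their ratio within $2^{-k}$. Finally, for the function $\psi$ in (ii), the set $\{y:\psi(y)=1\}$ is enumerable, and its indicator is a completion of $\psi$. The construction in (ii) now gives an efficient $f$-predictor $\rho\ge M/2$.

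**¬(iv)** Put $\Delta(x)=3\lceil\log\log(|x|+4)\rceil$. List all oracle algorithms with a polynomial clock and output in $\mathcal X$ effectively as $A_1,A_2,\dots$, each occurring infinitely often. We construct a computable $\omega$ and a function $g$ with $K-\Delta\le g\le K$ such that each of these algorithms, with oracle $g$, mispredicts $\omega$ infinitely often.

Then $f=g+\Delta$ is as required. Queries to $f$ can be simulated with $g$, and a predictor $\rho$ yields the algorithm that outputs 1 exactly when $\rho(1|x)>\frac12$. The claim about slack follows from (1).

Choose $c$ with $K(x)\le2|x|+c$. Let $K_s(x)$ be the minimum of $2|x|+c$ and the lengths of the programs for $x$ found to halt by stage $s$. Let $\Omega_s$ be the sum of $2^{-|p|}$ over all programs found to halt by stage $s$, and let $\Omega=\lim_s\Omega_s$.

*The games.* Consider tuples $(i,\tau,n,s)$, where $\tau$ is a table of values in $\mathbb N_0$ for all strings shorter than some $n_0\le n$. Code these tuples effectively by distinct positive integers $t$, with a decidable set of codes. Given $\omega_{<t}$, the tuple with code $t$ defines the following game.

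Let $N$ be the larger of $n$ and the time bound of $A_i$ on $\omega_{<t}$. A position is a function $g':\mathcal X^*\to\mathbb N_0$, and its *outcome* is $A_i^{g'}(\omega_{<t})$. The initial position equals $\tau$ where that is defined, and $K_s$ elsewhere. The players are named 0 and 1, and each has a total budget of $2^{-3n}$. A move lowers the values of some strings with $n<|x|\le N$. Lowering one value to $k$ costs $2^{-k}$. The player whose name differs from the current outcome must make a move that changes the outcome, and loses if this is impossible within budget.

The game is finite. We can compute the winner $b$ and a winning strategy from $t$ and $\omega_{<t}$. Put $\omega_t=\bar b$, and put $\omega_t=0$ if $t$ is not a code. This defines a computable sequence.

*The oracle.* Before step $i$, the function $g$ has been fixed on all strings shorter than some $n_0$, initially $n_0=0$. Let $\tau$ be this table, and choose a power of two $n$ that is large in terms of $i$ and $\tau$. Let $j$ be the integer with
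$$j2^{-3n}<\Omega\le(j+1)2^{-3n},$$
and let $s$ be the first stage with $\Omega_s>j2^{-3n}$. Then $\Omega-\Omega_s<2^{-3n}$. In particular, all halting programs of length at most $3n$ have appeared, so $K_s(x)=K(x)$ for $|x|\le n$.

Play the game $(i,\tau,n,s)$, with code $t$. The winner $b$ follows the winning strategy. On each turn, the opponent searches for a stage $s'\ge s$ such that taking the minimum of the current position and $K_{s'}$, on the strings with $n<|x|\le N$, changes the outcome. If the search succeeds, the opponent makes that move. Each value set in this way is the length of a program found after stage $s$, and no program is used twice. So the opponent stays within budget.

Since $b$ wins, the play reaches a position $g^*$ with outcome $b$ at which the opponent searches forever. Extend $g$ by
$$g(x)=K(x)\ \text{ for }n_0\le|x|\le n,\qquad g(x)=\min\{g^*(x),K(x)\}\ \text{ for }n<|x|\le N.$$
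For large $s'$, the function $K_{s'}$ equals $K$ up to length $N$. The failure of the search therefore shows that $A_i^g(\omega_{<t})=b\ne\omega_t$, however $g$ is extended later. Different steps use different times $t$, so each algorithm errs infinitely often.

*The lower bound on $g$.* A value $g(x)=k<K(x)$ can only have been set by the winner. The play can be simulated from $i,\tau,n$ and the $3n$ bits of $j$. The winner's assignments $(x,k)$ satisfy $\sum2^{-(k-3n)}\le1$. By the Kraft–Chaitin theorem,
$$K(x)\le K(i,\tau,n)+3n+(k-3n)+O(1)\le k+K(i,\tau)+2\log\log n+O(1).$$
Here we used that $n$ is a power of two. For $n$ large enough, the right side is at most $k+3\log\log n\le k+\Delta(x)$.

**(v)** Let $N_j=2^{2^j}$, and let epoch $j$ consist of the times $N_{j-1}<t\le N_j$. Predict $\frac12$ until $N_j$ is large enough for Lemma 7a with $c=1$. In each later epoch, apply that lemma with input length $N=N_j$.

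Encode the history $x_{<t}$ as $x_{<t}10^{N-t}\in\mathcal X^N$. Read a field element, regarded as an integer $k<\kappa$, as the forecast $(k+\frac12)/\kappa$ for the symbol 1. The functions of Lemma 7a become at most $N^{c'}$ forecasters. Add the constant forecaster $\frac12$. Within the epoch, let $\rho$ be the Bayes mixture of these forecasters, with equal weights at the start of the epoch. Since $N<t^2$, this is an efficient $f$-predictor.

Let $\mu$ be computable, and put $\nu(x)=\frac12\mu(x)+2^{-|x|-1}$. The posteriors of $\nu$ are computable, and in this epoch they are at least $2^{-N-1}$. Let $F$ approximate $\nu(1|x_{<t})$ within $1/\kappa\le4^{-N}$ by a fixed algorithm, and give the unused input $0^N$ the value 0. The table of $F$ is computable from $\mu$ and $j$. So $F$ is 1-simple for all large $j$, and is then one of the forecasters.

On any initial part of the epoch, $F$ assigns at least $(1-2^{1-N})^N\ge\frac12$ times the conditional probability assigned by $\nu$. The epoch therefore contributes at most $\ln(2(N^{c'}+1))$ to $\ln(\nu/\rho)$. The finitely many earlier epochs contribute a bounded amount. The epochs that meet $\{1,\dots,n\}$ satisfy $\sum_j\log N_j\le4\log n$. Since $\mu\le2\nu$, we obtain
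$$\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})}\le c_f\log n+c_{f,\mu}\qquad\text{for all }x_{1:n}.$$
Theorem 1 completes the proof of Theorem 4. ∎

**Proof of Corollary 3.** For any $f$, statement c) implies b) by Step 5 of (iv) and Theorem 1, and b) implies a). If $\gamma<1$, then (iv) gives c). If $\gamma>1$, the function from ¬(iv) violates a). ∎

## 7 Outlook and Open Problems

**The critical window.** Our results leave open errors between $(1-\varepsilon)\log n$ and $\log n+O(\log\log n)$, including slack exactly 1. The proof of (iv) loses polynomial factors in the prompt length, so this range seems to need a more economical construction.

**Above the threshold.** We do not know whether the bound $O(\log n)$ in (v) is optimal. The errors forced in ¬(iv) are very sparse. It would also be useful to know the largest approximation error that still permits vanishing average excess loss in polynomial time.

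**Decisions instead of values.** By (ii), MDL predictions alone yield Solomonoff's bound. Our reductions of $H$ use numerical values of $Km$ as well. Can $H$ be decided in polynomial time from MDL predictions alone, on every universal machine?

**Size of the constants.** The error bound in (ii) and (iv) is as good as the one for $M$, but the finite data inside the algorithms may be enormous. Whether they can be kept small on natural universal machines is open.
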